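\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\real}{{\mathbb R}}
\newcommand{\realinf}{\real\cup\{+\infty\}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\transpose}{^{\top}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\approxmin}[2]{{#1}\text{-}\!\argmin_{#2}\,}

\begin{document}

\title{A Direct Convergence Proof for Objective-Gap Inexact\\
       Augmented Lagrangian and ADMM Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eckstein recently proved that the relaxed, preconditioned ADMM and augmented
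Lagrangian method converge when their subproblems are solved to objective gaps
with summable square roots. This paper derives both results, including
unboundedness of the iterates when the dual problem has no solution, from one
elementary inequality. The proof uses no monotone operator theory, resolvents,
or prior convergence theorems, and it never refers to an exact subproblem
solution. As a result, the subproblem minima need not be attained, and primal
limit points are optimal without any regularity condition.
\end{abstract}

\section{Introduction}
This paper gives a short proof of the main results of Eckstein~\cite{Eck26}:
convergence of the alternating direction method of multipliers
(ADMM)~\cite[Proposition~17]{Eck26} and of the augmented Lagrangian method
(ALM)~\cite[Proposition~12]{Eck26} when subproblem solutions are accepted on
the basis of their objective gaps.

The analysis in~\cite{Eck26} compares each iterate with an exact subproblem
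solution by means of a partial strong convexity lemma. It then identifies the
ADMM with an inexact Douglas-Rachford method applied to the dual problem and,
separately, the ALM with an inexact proximal point method. Convergence comes
from the theorems of Eckstein and Bertsekas~\cite{EckBer92}. These rest on
Minty's theorem and, for the unboundedness assertions, on sum and existence
theorems for maximal monotone operators.

The proof here replaces that chain with two observations about the computed
iterates. First, an objective gap yields a subgradient inequality at the
computed point, with an error that grows only linearly with distance
(Section~\ref{sec:gaps}). Second, the sum $z^k+p^k$ of the second ADMM block
and the multiplier obeys, after scaling, a recursion with no error term,
however poorly the subproblems are solved. Together these give a single
estimate, inequality~\eqref{key}. Evaluating it at a solution shows that the
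iterates are bounded, averaging it shows that bounded iterates force a solution
to exist, and passing to the limit in it gives convergence
(Section~\ref{sec:main}). The ALM is the case in which the second block is
fixed at zero, so it needs no separate analysis. Sections~\ref{sec:alm}
and~\ref{sec:admm} read off the two propositions of~\cite{Eck26}.

The individual techniques have precedents. Objective-gap criteria for the ALM
go back to Rockafellar~\cite{Roc76}. Lemma~\ref{lem:gap} also follows from an
$\epsilon$-subdifferential lemma of Schmidt, Le~Roux, and Bach~\cite{SLB11},
restated in~\cite[Lemma~2.6]{RC20}. The work closest in method is that of Rasch
and Chambolle~\cite{RC20}, who insert that lemma into a primal-dual gap estimate
for a different algorithm, that of Chambolle and Pock~\cite{CP11}, assuming
that a saddle point exists. Gap estimates for the ADMM appear
in~\cite{HY12,Sun16,LY23}, and Eckstein and Yao~\cite{EY17} give a Lagrangian
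analysis of the ADMM under subgradient error criteria. Eliminating the
constraint matrix as in Lemma~\ref{lem:image} follows the ``master problem'' of
Yan and Yin~\cite{YY15}, with a closure added. Finding saddle points as limits
of averages is familiar from~\cite{CP11}, and the limit-point argument is the
usual quasi-Fej\'er one~\cite{Com01}. The contribution here is a proof of the
full results of~\cite{Eck26} from these elementary devices alone.

\section{Foundations}
Throughout, $f:\real^n\to\realinf$ and $g:\real^m\to\realinf$ are closed proper
convex, $M$ is an $m\times n$ matrix, $W$ is a symmetric positive definite
$m\times m$ matrix, and $\norm{v}_W^2\doteq v\transpose Wv$. The primal and
dual problems are to minimize, respectively,
\[
P(x)\doteq f(x)+g(Mx), \qquad Q(p)\doteq f^*(-M\transpose p)+g^*(p).
\]
As in~\cite{Eck26}, \emph{strong duality} means that $P(x)+Q(p)=0$ for some $x$
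and $p$. A \emph{$\tau$-minimizer} of a proper function $\psi$ is a point $v$
with $\psi(v)\le\inf\psi+\tau$, and $\tau\text{-}\!\argmin\psi$ is the set of
such points. If $v$ is one, then both $\psi(v)$ and $\inf\psi$ are finite.

\begin{definition}
Call $(z^*,p^*)\in\real^m\times\real^m$ an \emph{optimal pair} if
\begin{equation}\label{optpair}
z^*\in\partial g^*(p^*), \qquad
-z^*\in\partial\big(f^*\circ(-M\transpose)\big)(p^*).
\end{equation}
\end{definition}

\noindent Adding the two subgradient inequalities in~\eqref{optpair} shows that
$p^*$ then minimizes $Q$.

The following textbook facts about a closed proper convex function $\psi$ serve
only to express the results in the language of conjugates.
\begin{enumerate}[label=(F\arabic*)]
\item\label{fact:conj} $\psi^*$ is closed proper convex, and the conditions
$y\in\partial\psi(v)$, $v\in\partial\psi^*(y)$, and
$\psi(v)+\psi^*(y)=\inner{v}{y}$ are equivalent~\cite[Theorems 12.2 and
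23.5]{Roc70}.
\item\label{fact:chain} $\ri\dom\psi\subseteq\dom\partial\psi\subseteq\dom\psi$.
If $A$ is a matrix whose image meets $\ri\dom\psi$, then
$\partial(\psi\circ A)(v)=A\transpose\partial\psi(Av)$ for all
$v$~\cite[Theorems 23.4 and 23.9]{Roc70}.
\end{enumerate}

\section{Objective gaps and approximate subgradients}
\label{sec:gaps}

\begin{lemma}\label{lem:gap}
Let $\psi:\real^m\to\realinf$ be proper convex, let $c,\epsilon>0$, and let $y$
be an $(\epsilon^2/2c)$-minimizer of
$v\mapsto\psi(v)+\inner{p}{v}+\frac c2\norm{v-b}^2$. Then, with
$q\doteq p+c(y-b)$,
\[
(\forall\,v\in\dom\psi)\qquad
\psi(y)-\psi(v)\le\inner{q}{v-y}+\epsilon\norm{v-y}+\frac{\epsilon^2}{2c}.
\]
\end{lemma}
\begin{proof}
Let $\rho\doteq\norm{v-y}$ and $t\in(0,1]$. Comparing the objective values at
$y$ and $y+t(v-y)$, using the convexity of $\psi$, and dividing by $t$ gives
\[
\psi(y)-\psi(v)\le\inner{q}{v-y}+\frac{ct\rho^2}{2}+\frac{\epsilon^2}{2ct}.
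\]
For $t=\epsilon/(\epsilon+c\rho)$, the last two terms are at most
$\epsilon\rho/2$ and $\epsilon\rho/2+\epsilon^2/2c$, respectively.
\end{proof}

To remove $M$ from the analysis, let $h:\real^m\to\real\cup\{\pm\infty\}$ be
the function whose epigraph is the closure of the convex set
$C\doteq\{(Mx,t)\mid f(x)\le t\}$. Thus $h$ is convex and lower semicontinuous,
and $h(Mx)\le f(x)$ for all $x$.

\begin{lemma}\label{lem:image}
For every continuous $\theta:\real^m\to\real$, one has
$\inf(h+\theta)=\inf(f+\theta\circ M)$. In particular,
$h^*=f^*\circ M\transpose$. If $x$ is a $\tau$-minimizer of $f+\theta\circ M$,
then $h$ is proper, $Mx$ is a $\tau$-minimizer of $h+\theta$, and
$f(x)\le h(Mx)+\tau$.
\end{lemma}
\begin{proof}
A real number $\mu$ is a lower bound for $f+\theta\circ M$ exactly when the
closed set $\{(a,t)\mid t+\theta(a)\ge\mu\}$ contains $C$. This happens exactly
when it contains the closure of $C$, that is, when $\mu$ is a lower bound for
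$h+\theta$. So the infima agree, and linear $\theta$ give the formula for
$h^*$. If $x$ is a $\tau$-minimizer, the common infimum $\mu$ is finite, and the
remaining claims follow from $h\ge\mu-\theta$ and
$\mu\le h(Mx)+\theta(Mx)\le f(x)+\theta(Mx)\le\mu+\tau$.
\end{proof}

\section{A common convergence theorem}
\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose that
\begin{enumerate}[label=(\roman*),nosep]
\item $\inf_k c_k>0$, and either $\{c_k\}$ is constant or $g$ is the indicator
function of $\{0\}$;
\item $\inf_k\nu_k>0$ and $\sup_k\nu_k<2$;
\item $\tau_k\ge0$ and $\sum_k\sqrt{c_k\tau_k}<\infty$.
\end{enumerate}
Starting from any $z^0,p^0\in\real^m$, suppose that, for all $k\ge0$,
\begin{align}
x^{k+1}&\in\approxmin{\tau_k}{x\in\real^n}
  \Big\{f(x)+\inner{p^k}{Mx}+\frac{c_k}2\norm{Mx-z^k}_W^2\Big\}\label{xstep}\\
z^{k+1}&\in\approxmin{\tau_k}{z\in\real^m}
  \Big\{g(z)-\inner{p^k}{z}
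   +\frac{c_k}2\norm{\nu_kMx^{k+1}+(1-\nu_k)z^k-z}_W^2\Big\}\label{zstep}\\
p^{k+1}&=p^k+c_kW\big(\nu_kMx^{k+1}+(1-\nu_k)z^k-z^{k+1}\big).\label{pstep}
\end{align}
If an optimal pair exists, then $\{(z^k,p^k)\}$ converges to an optimal pair,
\begin{equation}\label{extras}
c_k(Mx^{k+1}-z^k)\to0, \qquad
\limsup_{k\to\infty}\big\{f(x^k)+g(z^k)\big\}\le\inf P,
\end{equation}
and every limit point of $\{x^k\}$ minimizes $P$. If no optimal pair exists,
then $\{(z^k,p^k)\}$ is unbounded.
\end{theorem}

The proof occupies the next two subsections.

\subsection{The basic inequality}
Let $R\doteq(cW)^{1/2}$ if $c_k\equiv c$, and $R\doteq W^{1/2}$ otherwise.
Replacing $M,g,z,p$ by $RM$, $g\circ R^{-1}$, $Rz$, $R^{-1}p$ leaves $P$ and
the subproblem objective values unchanged, and it maps the optimal pairs onto
those of the new problem. One may therefore assume that $W$ is the identity and
that
\begin{equation}\label{cases}
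c_k\equiv1\qquad\text{or}\qquad\dom g=\{0\}.
\end{equation}
In both cases, $c_kz=z$ for all $z\in\dom g$.

From now on $k\ge1$, so that $z^k\in\dom g$. Define
\[
a^k\doteq Mx^{k+1},\qquad r^k\doteq c_k(a^k-z^k),\qquad
q^k\doteq p^k+r^k,\qquad s^k\doteq z^k+p^k.
\]
By~\eqref{cases}, the multiplier update~\eqref{pstep} is the error-free
recursion
\begin{equation}\label{srec}
s^{k+1}=s^k+\nu_kr^k.
\end{equation}
Choose a summable sequence of numbers $\epsilon_k>0$ with
$\epsilon_k^2\ge2\max\{c_k\tau_k,c_{k-1}\tau_{k-1}\}$. By
Lemma~\ref{lem:image}, $h$ is proper and $a^k\in\dom h$. For all $a\in\dom h$
and $z\in\dom g$,
\begin{align}
h(a^k)-h(a)&\le\inner{q^k}{a-a^k}+\epsilon_k\norm{a^k-a}
   +\frac{\epsilon_k^2}{2c_k}\label{hineq}\\
g(z^k)-g(z)&\le\inner{p^k}{z^k-z}+\epsilon_k\norm{z^k-z}
   +\frac{\epsilon_k^2}{2c_k}.\label{gineq}
\end{align}
Indeed, \eqref{hineq} comes from applying Lemma~\ref{lem:image} and then
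Lemma~\ref{lem:gap} to~\eqref{xstep}. If $c_k\equiv1$, then~\eqref{gineq} is
Lemma~\ref{lem:gap} applied to~\eqref{zstep} at iteration $k-1$, where the
vector $q$ of the lemma equals $-p^k$ by~\eqref{pstep}. If $\dom g=\{0\}$,
then~\eqref{gineq} is trivial.

Let $L(a,z,p)\doteq h(a)+g(z)+\inner{p}{a-z}$ and
$D\doteq\dom h\times\dom g\times\real^m$. For $w=(a,z,p)\in D$ and
$w'=(a',z',p')\in\real^{3m}$, define the primal-dual gap
\[
\Gamma(w',w)\doteq L(a',z',p)-L(a,z,p').
\]
The function $\Gamma(\,\cdot\,,w)$ is convex and lower semicontinuous with
domain $D$, and $\Gamma$ is antisymmetric on $D\times D$. Call
$w^*=(a^*,z^*,p^*)$ a \emph{saddle point} if $\Gamma(w^*,w)\le0$ for all
$w\in D$. Varying $p$ shows that this forces $a^*=z^*$, and the condition then
says that $-p^*\in\partial h(z^*)$ and $p^*\in\partial g(z^*)$.
By~\ref{fact:conj} and $h^*=f^*\circ M\transpose$, the saddle points are
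therefore exactly the triples $(z^*,z^*,p^*)$ for which $(z^*,p^*)$ is an
optimal pair.

Set $w^k\doteq(a^k,z^k,q^k)\in D$. For $w=(a,z,p)\in D$, write
\[
s\doteq z+p,\qquad
e_k(w)\doteq\epsilon_k\big(\norm{a^k-a}+\norm{z^k-z}\big)+\epsilon_k^2/c_k.
\]
Adding~\eqref{hineq} and~\eqref{gineq} gives
\begin{align*}
\Gamma(w^k,w)-e_k(w)
&\le\inner{q^k}{z-a^k}+\inner{p^k}{z^k-z}+\inner{p}{a^k-z^k}\\
&=\inner{r^k}{z-z^k}+\inner{p-q^k}{a^k-z^k}.
\end{align*}
Multiplying by $2\nu_kc_k$, and using first $c_k(z-z^k)=z-z^k$ and
then~\eqref{srec}, one obtains for all $w\in D$ the basic inequality
\begin{equation}\label{key}
\begin{split}
2\nu_kc_k\big(\Gamma(w^k,w)-e_k(w)\big)
&\le2\nu_k\inner{r^k}{s-s^k-r^k}\\
&=\norm{s^k-s}^2-\norm{s^{k+1}-s}^2-\nu_k(2-\nu_k)\norm{r^k}^2.
\end{split}
\end{equation}

\subsection{Algorithm analysis}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: if a saddle point exists, the iterates are bounded.}
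Let $w^*=(z^*,z^*,p^*)$ be any saddle point, and set $s^*\doteq z^*+p^*$,
$d_k\doteq\norm{s^k-s^*}$, and $\rho_k\doteq\norm{z^k-z^*}$. The claim is that
\begin{equation}\label{fejer}
\rho_k\le d_k+2\epsilon_k,\qquad \{d_k\}\text{ converges},\qquad r^k\to0.
\end{equation}
If $\dom g=\{0\}$, then $\rho_k=0$. If $c_k\equiv1$, then~\eqref{gineq} at
$z=z^*$ and $p^*\in\partial g(z^*)$ give
\[
\rho_k^2=\inner{s^k-s^*}{z^k-z^*}+\inner{p^*-p^k}{z^k-z^*}
\le d_k\rho_k+\epsilon_k\rho_k+\epsilon_k^2.
\]
Dividing by $\rho_k$ when $\rho_k>\epsilon_k$ proves the first part
of~\eqref{fejer}. Since $c_k\rho_k=\rho_k$, it follows that
\[
c_ke_k(w^*)\le\epsilon_k\big(\norm{r^k}+2\rho_k+\epsilon_k\big)
\le\epsilon_k\big(\norm{r^k}+2d_k+5\epsilon_k\big).
\]
Let $\kappa\doteq\frac12\inf_k\nu_k(2-\nu_k)>0$. Because
$\Gamma(w^k,w^*)=-\Gamma(w^*,w^k)\ge0$, taking $w=w^*$ in~\eqref{key} yields
\[
d_{k+1}^2+2\kappa\norm{r^k}^2
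\le d_k^2+4\epsilon_k\big(\norm{r^k}+2d_k+5\epsilon_k\big).
\]
Now $4\epsilon_k\norm{r^k}\le\kappa\norm{r^k}^2+4\epsilon_k^2/\kappa$ and
$2d_k\le1+d_k^2$, so
\begin{equation}\label{growth}
1+d_{k+1}^2+\kappa\norm{r^k}^2\le(1+\beta_k)(1+d_k^2),
\end{equation}
where $\beta_k\doteq4\epsilon_k+(20+4/\kappa)\epsilon_k^2$ is summable. The
positive ratio $(1+d_k^2)/\prod_{j<k}(1+\beta_j)$ is thus nonincreasing, and its
denominator has a finite limit. Hence $\{d_k\}$ converges, and~\eqref{growth}
then gives $r^k\to0$. This proves~\eqref{fejer}, which implies that $\{s^k\}$,
$\{z^k\}$, and $\{p^k\}$ are bounded.

\medskip
\emph{Step 2: if the iterates are bounded, a saddle point exists.}
Suppose that $\{(z^k,p^k)\}$ is bounded. Since $\nu_k$ and $c_k$ are bounded
away from zero, \eqref{srec} shows that $\{r^k\}$ and $\{w^k\}$ are bounded,
and so $e_k(w)\to0$ for each $w\in D$. Let
$\Lambda_N\doteq\sum_{k=1}^N\nu_kc_k$, which tends to infinity, and
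$\bar w^N\doteq\Lambda_N^{-1}\sum_{k=1}^N\nu_kc_kw^k$. Summing~\eqref{key} and
using convexity gives
\[
(\forall\,w\in D)\qquad
\Gamma(\bar w^N,w)\le\frac{\norm{s^1-s}^2}{2\Lambda_N}
 +\frac1{\Lambda_N}\sum_{k=1}^N\nu_kc_ke_k(w)\;\longrightarrow\;0.
\]
By lower semicontinuity, any limit point of the bounded sequence $\{\bar w^N\}$
is a saddle point. This proves the last assertion of the theorem.

\medskip
\emph{Step 3: convergence.}
Suppose that a saddle point exists. By Steps 1 and 2, $\{w^k\}$ and $\{s^k\}$
are bounded, $r^k\to0$, and $e_k(w)\to0$. The first line of~\eqref{key} then
gives $\limsup_k\Gamma(w^k,w)\le0$ for all $w\in D$. Hence $\{w^k\}$ has a
limit point, and this limit point is a saddle point $w^*=(z^*,z^*,p^*)$. Along
the corresponding subsequence, $s^k=z^k+q^k-r^k\to z^*+p^*$.
Applying~\eqref{fejer} to this $w^*$ gives $d_k\to0$ and then $\rho_k\to0$.
Therefore $z^k\to z^*$, $p^k\to p^*$, and $a^k=z^k+r^k/c_k\to z^*$.

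\medskip
\emph{Step 4: objective values.}
Lemma~\ref{lem:image} gives $f(x^{k+1})\le h(a^k)+\tau_k$, and $\tau_k\to0$.
Taking $a=z=z^*$ in~\eqref{hineq}--\eqref{gineq} thus shows that
$\limsup_kf(x^k)\le h(z^*)$ and $\limsup_kg(z^k)\le g(z^*)$. Whenever $P(x)$ is
finite, the saddle point inequality at $w=(Mx,Mx,p^*)$ gives
\[
h(z^*)+g(z^*)\le h(Mx)+g(Mx)\le P(x).
\]
Together with $r^k\to0$, this proves~\eqref{extras}. Finally, any limit point
$x^\infty$ of $\{x^k\}$ satisfies $Mx^\infty=z^*$ and, since $f$ is closed,
$f(x^\infty)\le h(z^*)$. Hence $P(x^\infty)\le h(z^*)+g(z^*)\le\inf P$.
\end{proof}

\section{Objective-gap inexact augmented Lagrangian methods}
\label{sec:alm}
Let $F:\real^{n+m}\to\realinf$ be closed proper convex. In the parametric
duality framework, the primal problem is to minimize $F(x,0)$ and the dual
problem is to minimize $\varphi^*(p)\doteq F^*(0,p)$. The next result
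is~\cite[Proposition~12]{Eck26}, without its assumption that the subproblem
minima are attained.

\begin{proposition}\label{prop:alm}
Suppose that $\inf_kc_k>0$, $0<\inf_k\nu_k\le\sup_k\nu_k<2$, $\delta_k\ge0$,
and $\sum_k\sqrt{c_k\delta_k}<\infty$. Starting from any $p^0\in\real^m$, let
\begin{align*}
(x^{k+1},u^{k+1})&\in\approxmin{\delta_k}{x\in\real^n,\,u\in\real^m}
   \Big\{F(x,u)-\inner{p^k}{u}+\frac{c_k}2\norm{u}_W^2\Big\}\\
p^{k+1}&=p^k-\nu_kc_kWu^{k+1}.
\end{align*}
If $\varphi^*$ has a minimizer, then $\{p^k\}$ converges to one,
$c_ku^{k+1}\to0$, $u^k\to0$, $\limsup_kF(x^k,u^k)\le\inf_xF(x,0)$, and every
limit point of $\{x^k\}$ minimizes $F(\,\cdot\,,0)$. Otherwise, $\{p^k\}$ is
unbounded.
\end{proposition}
\begin{proof}
These recursions are~\eqref{xstep}--\eqref{pstep} with $f=F$, $M(x,u)=-u$, $g$
the indicator function of $\{0\}$, $z^k\equiv0$, and $\tau_k=\delta_k$. Here
$g^*\equiv0$ and $\varphi^*(p)=f^*(-M\transpose p)=h^*(-p)$, which is proper by
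Lemma~\ref{lem:image} and~\ref{fact:conj}. The optimal pairs are thus the pairs
$(0,p^*)$ with $p^*$ minimizing $\varphi^*$. Moreover, $P(x,u)$ equals $F(x,0)$
if $u=0$ and $+\infty$ otherwise. All the claims now follow from
Theorem~\ref{thm:main}: $c_ku^{k+1}\to0$ implies $u^k\to0$, so each limit point
$x^\infty$ of $\{x^k\}$ gives a limit point $(x^\infty,0)$ of $\{(x^k,u^k)\}$.
\end{proof}

\section{Objective-gap inexact ADMMs}
\label{sec:admm}
The next result contains~\cite[Proposition~17]{Eck26}.\footnote{The statement
there evaluates the second subdifferential in~\eqref{optpair} at $z^*$. As
\cite[Proposition~16]{Eck26} shows, $p^*$ is intended.}

\begin{proposition}\label{prop:admm}
Let $c_k\equiv c>0$ and $0<\inf_k\nu_k\le\sup_k\nu_k<2$. Suppose
that~\eqref{xstep}--\eqref{pstep} hold with tolerances $\tau_k^x\ge0$
in~\eqref{xstep} and $\tau_k^z\ge0$ in~\eqref{zstep}, where
$\sum_k\sqrt{\tau_k^x}<\infty$ and $\sum_k\sqrt{\tau_k^z}<\infty$.

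Under strong duality, $\{p^k\}$ converges to a dual solution $p^*$, the
sequences $\{z^k\}$ and $\{Mx^k\}$ have a common limit $z^*$
satisfying~\eqref{optpair}, and every limit point of $\{x^k\}$ is a primal
solution. If in addition $\ri\im\partial f\cap\im M\transpose\ne\emptyset$,
then $z^*=Mx^*$ for some primal solution $x^*$.

If there is no dual solution, then $\{z^k\}$ or $\{p^k\}$ is unbounded.
\end{proposition}
\begin{proof}
Suppose that $P(\hat x)+Q(\hat p)=0$. The Fenchel-Young inequalities
\[
f^*(-M\transpose p)\ge-\inner{p}{M\hat x}-f(\hat x),\qquad
g^*(p)\ge\inner{p}{M\hat x}-g(M\hat x)
\]
hold for all $p$, and both must be equalities at $p=\hat p$. Hence
$(M\hat x,\hat p)$ is an optimal pair. On the other hand, if there is no dual
solution, there is no optimal pair. Theorem~\ref{thm:main} with
$\tau_k=\max\{\tau_k^x,\tau_k^z\}$ therefore gives every claim except the
existence of $x^*$.

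By~\ref{fact:conj} and~\ref{fact:chain}, the set
$\im\partial f=\dom\partial f^*$ lies between $\ri\dom f^*$ and $\dom f^*$, so
its relative interior is $\ri\dom f^*$. Under the regularity condition, the
chain rule in~\ref{fact:chain} thus applies to~\eqref{optpair} and gives
$z^*=Mx^*$ with $x^*\in\partial f^*(-M\transpose p^*)$. Then
$-M\transpose p^*\in\partial f(x^*)$ and $p^*\in\partial g(Mx^*)$. Adding these
two subgradient inequalities shows that $x^*$ minimizes $P$.
\end{proof}

Two remarks concern the hypotheses.
\begin{enumerate}
\item Proposition~\ref{prop:admm} omits three assumptions made in~\cite{Eck26}:
attainment of the subproblem minima, the regularity condition for the claim
about limit points, and dual feasibility for the claim about unboundedness.
Attainment can fail even under strong duality~\cite{CST17}.

\item The summability condition cannot be weakened. Take $m=n=1$, $f=g=0$,
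$M=W=c=\nu_k=1$, and $z^0=0$. Then $p^k\equiv0$ and
$x^k=z^k=\sum_{j<k}\sqrt{2\tau_j}$ satisfy~\eqref{xstep}--\eqref{pstep}. Strong
duality holds, yet $\{z^k\}$ converges only if $\sum_k\sqrt{\tau_k}<\infty$.
\end{enumerate}

\end{document}
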